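# Sharp Convergence Rates of the Gibbs Sampler for Poisson Regression with an Approximate Identity Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura (2024) proposed a Gibbs sampler for Poisson regression with the link $(\xi+\sqrt{\xi^2+4})/2$ and proved that it is geometrically ergodic when the normal prior is proper, the design has full rank and every count is positive. We drop all three assumptions and give a necessary and sufficient condition for geometric ergodicity. When the condition fails and the posterior is proper, the total variation distance from every starting point has exact order $t^{-\gamma}(\log t)^{\ell-1}$, where $\gamma$ and $\ell$ are integers determined by a polyhedral cone. For proper priors we bound the relaxation time explicitly, with no dependence on the dimension. Its worst-case order is $\kappa^{Y+2/3}$ up to a logarithmic factor, where $Y$ is the total count and $\kappa$ measures the size of the design relative to the prior. We also treat vague priors and the multinomial sampler.

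*Key words and phrases:* data augmentation, geometric ergodicity, improper prior, polynomial ergodicity, relaxation time.

## 1 Introduction

Poisson regression with the exponential link has no convenient conjugate structure. Hamura (2024) replaced this link by one that is asymptotically linear, and obtained a Gibbs sampler that needs only gamma, inverse Gaussian and normal draws. Theorem 2.1 of that paper establishes geometric ergodicity by drift and minorization. It requires a positive definite prior precision, a design of full rank and strictly positive counts, and it gives no explicit rate. We know of no other convergence result for this sampler.

More is known for binary regression. Roy and Hobert (2007) and Wang and Roy (2018) showed that the probit and logistic data augmentation samplers are geometrically ergodic under a flat prior whenever the posterior is proper. Lee and Zhang (2024) and Ascolani and Zanella (2025) obtained mixing bounds that are linear in the squared norm of the design, measured in the prior scale, and Cui and Qin (2025) considered lasso priors. All of these papers concern log-concave likelihoods when the response is binary. Hamura's likelihood is not log-concave, and it decays only polynomially in some directions.

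In this paper, we show that the Poisson sampler differs from the binary ones in both respects. Under a flat prior, a proper posterior does not guarantee geometric ergodicity. We determine exactly when geometric ergodicity holds, and we find the exact rate in all remaining cases with a proper posterior. Under a proper prior the chain is always geometrically ergodic, but the worst-case relaxation time is a power of the size of the design whose exponent grows with the total count. We determine this exponent.

Several tools are borrowed. Bounding the gradient of a conditional expectation by a score covariance is the basis of the two-scale criteria of Srinivasan (2025) and Kumar, Sarkar, Tian and Zhu (2026); see also arXiv:2612.42881. Weak Poincaré inequalities are due to Röckner and Wang (2001) and were developed for Markov chains by Andrieu, Lee, Power and Wang (2022). Lemma S1.4 is a radial form of the Lyapunov argument of Bakry, Barthe, Cattiaux and Guillin (2008). We also use a weighted form of the perturbation argument of Holley and Stroock (1987), a comparison of tails as in Hairer (2009), and a sector decomposition in the spirit of Weinberg (1960) and Hepp (1966).

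Section 1.1 fixes notation. The Poisson and multinomial samplers are studied in Sections 2 and 3, and all proofs are in the Supplementary Materials.

### 1.1 Preliminaries

For $\xi\in\mathbb R$, let $s=s(\xi)=\sqrt{\xi^2+4}$, $\lambda=\lambda(\xi)=(\xi+s)/2$ and $\xi^\pm=\max(\pm\xi,0)$. Then
$$s-\xi=2/\lambda,\qquad s=\lambda+1/\lambda,\qquad (\log\lambda)'=1/s,\qquad \lambda''=2/s^3 .$$
For $b,s>0$, the inverse Gaussian law ${\rm IG}(b/s,b^2)$ has density
$$\frac{b}{\sqrt{2\pi w^3}}\exp\Big(bs-\frac{s^2w}{2}-\frac{b^2}{2w}\Big),\qquad w>0. \tag{1.1}$$
Its mean is $b/s$, its variance is $b/s^3$, and $E[1/w]=s/b+1/b^2$. For fixed $s$, these laws form a convolution semigroup in $b$.

We use the inequality of Brascamp and Lieb (1976) in the following form. If $\nu$ is a positive integrable $C^2$ function on $\mathbb R^p$ with $-\nabla^2\log\nu(\beta)\succeq H(\beta)\succ0$, then every bounded, locally Lipschitz $g$ satisfies
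$$\inf_{c\in\mathbb R}\int(g-c)^2\nu\le\int\nabla g^\top H^{-1}\nabla g\;\nu . \tag{1.2}$$

Unless stated otherwise, $C$ and $c$ are positive constants that may depend on the model and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

## 2 The Poisson Case

### 2.1 The model and posterior sampling

Let $x_i\in\mathbb R^p$, $n_i>0$ and $y_i\in\{0,1,2,\dots\}$ for $i=1,\dots,n$. Put $X=(x_1,\dots,x_n)^\top$, $\xi_i=x_i^\top\beta$, $s_i=s(\xi_i)$ and $\lambda_i=\lambda(\xi_i)$. The model is $y_i\sim{\rm Po}(n_i\lambda_i)$. The prior is normal with location $\mu$ and precision $\Psi\succeq0$, which may be singular or zero. The unnormalized posterior density is
$$q(\beta)=\exp\Big\{-\frac12(\beta-\mu)^\top\Psi(\beta-\mu)\Big\}\prod_{i=1}^n\lambda_i^{y_i}e^{-n_i\lambda_i}.$$
We assume throughout that $\Psi+X^\top X\succ0$. Otherwise $q$ is constant along a line and the sampler is not defined.

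**Algorithm 2.1** (Hamura, 2024). Given $\beta$, perform the following two steps.

- Independently for each $i$, draw $u_i\sim{\rm Ga}(y_i,2/\lambda_i)$, where the second parameter is the rate and $u_i=0$ if $y_i=0$. Put $b_i=u_i+n_i/2$ and draw $w_i\sim{\rm IG}(b_i/s_i,b_i^2)$.
- Put $Q=\Psi+\sum_iw_ix_ix_i^\top$ and draw the new state from ${\rm N}_p\big(Q^{-1}\{\Psi\mu+\sum_i(u_i-n_i/2)x_i\},\,Q^{-1}\big)$.

By (1.1), the density of $z=(u,w)$ given $\beta$, relative to a measure that does not involve $\beta$, is
$$\prod_{i=1}^n\lambda_i^{-y_i}e^{n_i\lambda_i}\exp\{(u_i-n_i/2)\xi_i-w_i\xi_i^2/2\}. \tag{2.1}$$

When $q$ is integrable, $\Pi$ denotes both the posterior and its density. Let $P$ be the transition kernel, with density $k(\cdot\mid\beta)$, and let
$$\Delta_t(\beta^{\rm o})=\sup_U|P^t(\beta^{\rm o},U)-\Pi(U)|.$$
As for any data augmentation chain, $P$ is self-adjoint and positive semidefinite on $L^2(\Pi)$, and
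$$\mathcal E(f):=\langle f,f-Pf\rangle_\Pi=E[{\rm Var}(f(\beta)\mid z)]$$
(Liu, Wong and Kong, 1994). The relaxation time, or inverse spectral gap, is $t_{\rm rel}=\sup_f{\rm Var}_\Pi(f)/\mathcal E(f)$.

### 2.2 Geometric and polynomial ergodicity

Consider the pointed polyhedral cone
$$\mathcal C=\{d\in\mathbb R^p:\ \Psi d=0,\ \ x_i^\top d\le0\ \text{ for all } i\}.$$
If $\mathcal C\ne\{0\}$, define for each nonzero face $F$ of $\mathcal C$, including $\mathcal C$ itself,
$$\gamma(F)=\sum_{i:\ x_i\not\perp F}y_i-\dim F,\qquad\text{and let}\qquad \gamma=\min_F\gamma(F).$$
Let $\ell$ be the largest number of faces in a chain $F_1\subsetneq\dots\subsetneq F_\ell$ with $\gamma(F_j)=\gamma$ for all $j$. Finally, let
$$T(R)=R^{-\gamma}(1+\log R)^{\ell-1},\qquad R\ge1 .$$

**Theorem 2.1.**

1. *If $\mathcal C=\{0\}$, then the posterior is proper, $t_{\rm rel}<\infty$, and the chain is geometrically ergodic. In particular, this holds for all designs and all counts when $\Psi\succ0$.*
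2. *If $\mathcal C\ne\{0\}$, then the posterior is proper if and only if $\gamma\ge1$. In that case $\Pi(\|\beta\|>R)\asymp T(R)$, and for every $\beta^{\rm o}\in\mathbb R^p$ there is $c(\beta^{\rm o})>0$ such that*
$$c(\beta^{\rm o})\,T(t)\le\Delta_t(\beta^{\rm o})\le\frac{C}{\Pi(\beta^{\rm o})}\,T(t)\qquad\text{for all }t\ge1 .$$

*Hence, when the posterior is proper, the chain is geometrically ergodic if and only if $\mathcal C=\{0\}$.*

Part 1 contains Theorem 2.1 of Hamura (2024). The criterion involves neither the counts nor the exposures $n_i$, and it can be checked by linear programming.

The reason for part 2 is that $w_i$ has order $1/|\xi_i|$ when $\xi_i$ is very negative. At distance $R$ along $\mathcal C$ the chain therefore takes steps of order $\sqrt R$, and it needs about $R$ iterations to get there. The mass that is still missing at time $t$ is the posterior mass beyond distance $t$. The main work in the upper bound is an inequality that holds uniformly near all faces of $\mathcal C$ (Lemma S1.5).

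### 2.3 Relaxation time under a proper prior

Let $\Psi\succ0$ and $Y=\sum_iy_i$. Let $\kappa_n$ and $\kappa_y$ be the largest eigenvalues of $\Psi^{-1}\sum_in_ix_ix_i^\top$ and $\Psi^{-1}\sum_iy_ix_ix_i^\top$, respectively. Put
$$M=(2\pi)^{-p/2}\det\Big\{\Psi+\sum_i\Big(\frac{n_i}4+\frac{y_i}2\Big)x_ix_i^\top\Big\}^{1/2}.$$

**Theorem 2.2.**

1. *For all designs, counts, exposures and prior means,*
$$t_{\rm rel}\le1+\Big(\frac13\kappa_n^{2/3}+4\kappa_y^{1/2}\Big)\max\Big(1,\frac{\kappa_y}5\Big)^{Y},$$
*and for all $\beta^{\rm o}$ and $t\ge1$,*
$$\Delta_t(\beta^{\rm o})\le\frac12\Big\{\frac{M}{\Pi(\beta^{\rm o})}\Big\}^{1/2}\Big(1-\frac1{t_{\rm rel}}\Big)^{t-1}. \tag{2.2}$$
2. *Fix $Y\ge0$. Let $t^*(\kappa)$ be the supremum of $t_{\rm rel}$ over all models with a proper prior, total count $Y$ and $\max(\kappa_n,\kappa_y)\le\kappa$. There are $c_Y,C_Y>0$ such that, for all large $\kappa$,*
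$$c_Y\,\frac{\kappa^{Y+2/3}}{(\log\kappa)^{Y+2}}\le t^*(\kappa)\le C_Y\,\kappa^{Y+2/3}.$$
*The lower bound already holds with $n=p=2$.*

If $\kappa_y\le5$, part 1 gives $t_{\rm rel}\le10+\kappa_n^{2/3}/3$, whatever $n$, $p$ and $Y$ are. Part 2 shows that no bound of the form $C\kappa^{a}$ with a fixed exponent $a$ holds for all data. It is a worst-case statement: the example has a strong conflict between prior and data, and we make no claim about typical data.

For fixed data, the dependence on the prior scale can also be found exactly.

**Theorem 2.3.** *Suppose that the posterior under the flat prior is proper, and let $\mathcal C$ be the cone for $\Psi=0$. Fix $\mu$ and $\Psi_0\succ0$, and take $\Psi=\Psi_0/\tau^2$. Then, uniformly in $\tau\ge1$, we have $t_{\rm rel}\asymp1$ if $\mathcal C=\{0\}$, and $t_{\rm rel}\asymp\tau$ if $\mathcal C\neq\{0\}$.*

### 2.4 Examples

Under the flat prior, the chain is geometrically ergodic exactly when the origin lies in the interior of the convex hull of $x_1,\dots,x_n$. This never happens in a model with an intercept.

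Suppose that the intercept has a flat prior and the other coefficients have a proper normal prior. Then $\mathcal C$ is a single ray. The posterior is proper if and only if $Y\ge2$, and then $\Delta_t(\beta^{\rm o})\asymp t^{-(Y-1)}$.

The logarithmic factor does occur. Take $\Psi=0$, $x_1=(1,0)^\top$, $x_2=(0,1)^\top$, $x_3=(1,1)^\top$ and $y_1=y_2=y_3=1$. Then $\mathcal C=(-\infty,0]^2$, and each of its three nonzero faces has $\gamma(F)=1$. Hence $\Delta_t(\beta^{\rm o})\asymp(1+\log t)/t$. Here the design has full rank and all counts are positive, so those two assumptions do not give geometric ergodicity under a flat prior.

## 3 The Multinomial Case

For $i=1,\dots,n$ and $k=1,\dots,p_i$, let $\xi_{ik}=x_{ik}^\top\beta$, $s_{ik}=s(\xi_{ik})$, $\lambda_{ik}=\lambda(\xi_{ik})$ and $\Lambda_i=\sum_k\lambda_{ik}$. Observation $i$ is multinomial with $m_i\ge1$ trials. Category $k$ has probability $\lambda_{ik}/(1+\Lambda_i)$, and the baseline category has the remaining probability. The prior is ${\rm N}_p(\mu,\Psi^{-1})$.

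**Algorithm 3.1** (Hamura, 2024). Given $\beta$, perform the following two steps.

- Draw independent $u_{i0}\sim{\rm Ga}(m_i,2+2\Lambda_i)$ and $u_{ik}\sim{\rm Ga}(y_{ik},2/\lambda_{ik})$, with $u_{ik}=0$ if $y_{ik}=0$. Put $b_{ik}=u_{i0}+u_{ik}$ and draw independent $w_{ik}\sim{\rm IG}(b_{ik}/s_{ik},b_{ik}^2)$.
- Put $Q=\Psi+\sum_{i,k}w_{ik}x_{ik}x_{ik}^\top$ and draw the new state from ${\rm N}_p\big(Q^{-1}\{\Psi\mu+\sum_{i,k}(u_{ik}-u_{i0})x_{ik}\},\,Q^{-1}\big)$.

Theorem 3.1 of Hamura (2024) states geometric ergodicity when the design has full rank and $y_{ik}\ge1$ for all $i$ and all $k\ge1$. The second condition excludes ordinary categorical data, for which $m_i=1$ and $p_i\ge2$. Neither condition is needed.

**Theorem 3.1.** *If $\Psi\succ0$, then the chain of Algorithm 3.1 is geometrically ergodic for all designs and all counts.*

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, **50**, 3592–3618.
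- arXiv:2612.42881. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. Preprint.
- Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
- Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.*, **13**, 60–66.
- Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, **22**, 366–389.
- Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.
- Hairer, M. (2009). How hot can a heat bath get? *Comm. Math. Phys.*, **292**, 131–177.
- Hamura, Y. (2024). An approximate identity link function for Bayesian generalized linear models. arXiv:2410.10618.
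- Hepp, K. (1966). Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Comm. Math. Phys.*, **2**, 301–326.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, **46**, 1159–1194.
- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.
- Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
- Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27–40.
- Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, **185**, 564–603.
- Roy, V. and Hobert, J.P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *J. R. Stat. Soc. B*, **69**, 607–623.
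- Srinivasan, V. (2025). Two-scale criteria for Poincaré and log-Sobolev inequalities with applications to Markov chain Monte Carlo. arXiv:2509.15410.
- Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electron. J. Stat.*, **12**, 3295–3311.
- Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.*, **118**, 838–849.

# Supplementary Materials

## S1 Lemmas

The first three lemmas concern the kernel and assume a proper posterior. The last three provide estimates for the density $q$. Let
$$\varphi(\xi)=\frac1{s^2}+\frac{\xi^2\lambda}{2s^3},\qquad J(\beta)=\sum_i\Big\{y_i\varphi(\xi_i)+\frac{n_i\xi_i^2}{2s_i^3}\Big\}x_ix_i^\top .$$

**Lemma S1.1.** *For bounded $f$, let $\bar f(z)=E[f(\beta)\mid z]$, $g=Pf$ and $v(\beta)={\rm Var}(\bar f(z)\mid\beta)$. Then $g$ is $C^1$, and*
$$(d^\top\nabla g)^2\le v\,d^\top Jd\quad\text{for all }\beta,d\in\mathbb R^p,\qquad \int v\,d\Pi=\langle f,Pf\rangle_\Pi-\|Pf\|_\Pi^2. \tag{S1}$$
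*If ${\rm Var}_\Pi(g)\le A\int v\,d\Pi$ for every bounded $f$, then $t_{\rm rel}\le1+A$.*

**Proof.** By (1.1), the function $\exp(\alpha u_i-\alpha'w_i/2)$ is integrable against the base measure in (2.1) whenever $|\alpha|<\sqrt{\alpha'+4}$. Thus $(\xi_i,\xi_i^2)$ is an interior natural parameter, and $g=E[\bar f\mid\beta]$ can be differentiated under the integral sign. With $S_i=u_i-w_i\xi_i$, this gives
$$d^\top\nabla g={\rm Cov}\Big(\bar f,\ \sum_i(x_i^\top d)S_i\ \Big|\ \beta\Big).$$
The $S_i$ are independent given $\beta$. Writing $G_i=2u_i/\lambda_i\sim{\rm Ga}(y_i,1)$, we have
$$E[S_i\mid u_i,\beta]=\frac{G_i}{s_i}-\frac{n_i\xi_i}{2s_i},\qquad{\rm Var}(S_i\mid u_i,\beta)=\frac{\xi_i^2b_i}{s_i^3},\qquad E[b_i\mid\beta]=\frac{n_i+y_i\lambda_i}2 .$$
So ${\rm Var}(S_i\mid\beta)$ is the coefficient of $x_ix_i^\top$ in $J$, and the inequality in (S1) is the Cauchy–Schwarz inequality. The identity in (S1) follows from $E[\bar f^2]=\langle f,Pf\rangle_\Pi$.

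For the last claim, let $f$ be bounded and centered. The assumption gives $(1+A)\|Pf\|_\Pi^2\le A\|f\|_\Pi\|Pf\|_\Pi$. Hence $P$ has norm at most $A/(1+A)$ on centered functions. $\square$

Since $1/s\le\lambda\le s$, we have
$$\varphi\le\tfrac12\quad\text{on }\mathbb R,\qquad \varphi\le\frac{3\lambda}{2s}\le\frac34\lambda\quad\text{on }\mathbb R. \tag{S2}$$
Also $\lambda\le1$ for $\xi\le0$, and $s\ge(1+|\xi|)/2$. Therefore every pair $(g,v)$ in Lemma S1.1 satisfies
$$(d^\top\nabla g)^2\le Cv\sum_i\frac{(x_i^\top d)^2}{1+\xi_i^-}\qquad\text{for all }\beta,d, \tag{S3}$$
where $C$ depends only on the $n_i$ and $y_i$. This inequality is unaffected if a constant is added to $g$.

**Lemma S1.2.** *For every $\beta^{\rm o}$, the function $h=k(\cdot\mid\beta^{\rm o})/\Pi(\cdot)$ is bounded by $M/\Pi(\beta^{\rm o})$, and (2.2) holds. Here $\Psi$ may be singular.*

**Proof.** The normal density in Algorithm 2.1 is at most $(2\pi)^{-p/2}(\det Q)^{1/2}$. The determinant is affine and nondecreasing in each $w_i$. Given $\beta$, the $w_i$ are independent with means $(n_i+y_i\lambda_i)/(2s_i)\le n_i/4+y_i/2$. Jensen's inequality now gives $k\le M$.

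By reversibility, $h(\beta)=k(\beta^{\rm o}\mid\beta)/\Pi(\beta^{\rm o})$, which proves the first claim. The law $P^t(\beta^{\rm o},\cdot)$ has density $P^{t-1}h$ relative to $\Pi$. Hence $\Delta_t(\beta^{\rm o})\le\frac12\|P^{t-1}(h-1)\|_\Pi$, and (2.2) follows from $\|h-1\|_\Pi^2\le\sup h$. $\square$

**Lemma S1.3.** *For bounded Lipschitz $f$,*
$$\mathcal E(f)\le\int\nabla f^\top E[Q^{-1}\mid\beta]\,\nabla f\,d\Pi\le C\int(1+\|\beta\|)\|\nabla f\|^2d\Pi .$$
*Moreover, $P(\beta^{\rm o},\cdot)$ has finite moments of all orders for every $\beta^{\rm o}$.*

**Proof.** The first inequality is (1.2) for the normal law of $\beta$ given $z$, averaged over $z$. Next,
$$Q^{-1}\preceq\Big(1+\sum_i1/w_i\Big)(\Psi+X^\top X)^{-1},\qquad E[1/w_i\mid\beta]\le2s_i/n_i+4/n_i^2,$$
which gives the second inequality.

Given $\beta^{\rm o}$, the semigroup property shows that $w_i$ is stochastically larger than an ${\rm IG}(n_i/(2s_i),n_i^2/4)$ variable. So $1/w_i$ has moments of all orders, as does $u_i$. The same is then true of the mean and covariance matrix of the normal draw. $\square$

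**Lemma S1.4.** *Let $S\subset\mathbb R^k$ be closed and star-shaped about the origin, and let $\nu$ be a positive $C^1$ function. Let $N\ge0$ be continuous on $S$, and $C^1$ and nondecreasing along rays from the origin. Suppose that $-x^\top\nabla\log\nu\ge N/2-c_0$ on $S$, where $c_0\ge0$, and put $K=4(c_0+k)+1$. Then every $C^1$ function $g$ satisfies*
$$\int_Sg^2\nu\le64\int_S\frac{(x^\top\nabla g)^2}{(1+N)^2}\,\nu+2K\int_{S\cap\{N\le K\}}g^2\nu .$$

**Proof.** By monotone convergence we may assume that $S$ is bounded. Along a ray, the function $\|x\|^kg^2\nu/(1+N)$ vanishes at the origin and is nonnegative, so its derivative has a nonnegative integral. The term obtained by differentiating $1/(1+N)$ is nonpositive and can be dropped. Integrating over all directions, we obtain
$$\int_S\frac{N/2-c_0-k}{1+N}\,g^2\nu\le\int_S\frac{2|g|\,|x^\top\nabla g|}{1+N}\,\nu\le\frac18\int_Sg^2\nu+8\int_S\frac{(x^\top\nabla g)^2}{(1+N)^2}\,\nu .$$
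The fraction on the left is at least $1/4-(K/4)1(N\le K)$, and the result follows. $\square$

For the Poisson posterior, let
$$N(\beta)=\beta^\top\Psi\beta+\sum_in_i\xi_i^+,\qquad\rho(\beta)=\sum_i\xi_i^-,\qquad c_0=\frac12\mu^\top\Psi\mu+\sum_i(n_i+y_i).$$
Since $\lambda\xi/s\ge\xi^+/2-1$ and $|\xi|\le s$, we have
$$-\beta^\top\nabla\log q=\beta^\top\Psi(\beta-\mu)+\sum_i(n_i\lambda_i-y_i)\frac{\xi_i}{s_i}\ge\frac N2-c_0. \tag{S4}$$
For $K_1>0$, define the polyhedron
$$D=\{\beta:\ \max_i\xi_i\le K_1,\ \|\Psi\beta\|_\infty\le K_1\}.$$
Its recession cone is $\mathcal C$, and it contains any given sublevel set of $N$ once $K_1$ is large enough. On $D$ the prior factor and the factors $e^{-n_i\lambda_i}$ are bounded above and away from zero, so
$$q(\beta)\asymp\prod_i(1+\xi_i^-)^{-y_i},\qquad\beta\in D. \tag{S5}$$

When $\gamma>0$, we will use without further comment that, for $R,L\ge1$,
$$L^{-\gamma}T(R)\le T(LR)\le L^{-\gamma}(1+\log L)^{\ell-1}T(R).$$

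**Lemma S1.5.** *Suppose that $\mathcal C\ne\{0\}$, and fix $K_1>0$. Then $\int_Dq<\infty$ if and only if $\gamma>0$. If $\gamma>0$, the following statements hold.*

1. *$\int_{D\cap\{\|\beta\|>R\}}q\asymp T(R)$ for $R\ge1$.*
2. *There is a ball $B$ such that, for all $R\ge1$ and all pairs $(g,v)$ with $g\in C^1$ that satisfy (S3),*
$$\int_{D\cap\{\rho\le R\}}g^2q\le CR\int_{D\cap\{\rho\le R\}}vq+C\int_Bg^2q .$$

**Proof.** We first cut $D$ into sectors. The cone
$$\widehat D=\{(\beta,\alpha):\ \alpha\ge0,\ \max_i\xi_i\le K_1\alpha,\ \|\Psi\beta\|_\infty\le K_1\alpha\}$$
is pointed, has dimension $p+1$, and has $\mathcal C\times\{0\}$ as a face. Choose a vector in the relative interior of each nonzero face, with $\alpha=1$ unless the face lies in $\mathcal C\times\{0\}$. By barycentric subdivision, $\widehat D$ is the union of the simplicial cones spanned by these vectors along maximal chains of faces.

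Taking the section $\alpha=1$, we see that $D$ is a finite union of sectors
$$\Big\{\omega+\sum_{j=1}^k\theta_jd_j:\ \omega\in\Sigma,\ \theta\in[0,\infty)^k\Big\},\qquad 0\le k\le p.$$
Here $\Sigma$ is a simplex of dimension $p-k$, and $(\omega,\theta)$ are affine coordinates on the sector. The vector $d_j$ lies in the relative interior of a face $F_j$ of $\mathcal C$, where $F_1\subset\dots\subset F_k$ and $\dim F_j=j$. Every chain of nonzero faces of $\mathcal C$ is contained in the chain of some sector. Sectors with $k=0$ are bounded, and we take $B$ to contain them.

Fix a sector with $k\ge1$, and put
$$a_j=1+\theta_j+\dots+\theta_k,\qquad a_{k+1}=1,\qquad e_j=\log(a_j/a_{j+1}).$$
Then $e=(e_1,\dots,e_k)$ ranges over $[0,\infty)^k$, and
$$a_j=\exp(e_j+\dots+e_k),\qquad d\theta=\exp\Big(\sum_jje_j\Big)de,\qquad 1+\|\beta\|\asymp a_1 .$$
Let $j(i)$ be the least $j$ with $x_i\not\perp F_j$, or $k+1$ if there is none. Then $x_i^\top d_j$ is zero for $j<j(i)$ and strictly negative for $j\ge j(i)$. Since $\omega$ is bounded, it follows that $1+\xi_i^-\asymp a_{j(i)}$. By (S5),
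$$q(\beta)\,d\beta\asymp\exp\Big\{-\sum_{j=1}^k\gamma(F_j)e_j\Big\}\,de\,d\omega. \tag{S6}$$
This proves the integrability criterion.

Now let $\gamma>0$. Under the right side of (S6), $\log a_1$ is a sum of independent exponential variables with rates $\gamma(F_j)$. If the smallest rate is $\gamma'$ and it occurs $\ell'$ times, the mass of $\{a_1>R\}$ has order $R^{-\gamma'}(1+\log R)^{\ell'-1}$. The largest of these orders over all sectors is $T(R)$, which proves part 1.

For part 2, differentiation gives
$$\frac{\partial\beta}{\partial e_l}=\sum_{j<l}\theta_jd_j+a_ld_l\in\mathcal C .$$
The inner product of this vector with $x_i$ vanishes if $l<j(i)$. Otherwise its absolute value is at most $Ca_{j(i)}\le C(1+\xi_i^-)$. Hence (S3) yields
$$(\partial g/\partial e_l)^2\le C(1+\rho)v .$$
Because the vector lies in $\mathcal C$, the function $\rho$ is nondecreasing in each $e_l$. Thus, for fixed $\omega$, the set $S=\{e\in[0,\infty)^k:\rho\le R\}$ is empty or star-shaped about the origin.

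Apply Lemma S1.4 on $S$ with $\nu(e)=\exp\{-\sum_j\gamma(F_j)e_j\}$, with the function $2\sum_j\gamma(F_j)e_j\ge\|e\|$ in the role of $N$, and with $0$ in the role of $c_0$. The first integrand on the right side is at most $CRv\nu$. The second integral is over a bounded set that does not depend on $R$. Integrating over $\omega$, using (S6) and summing over the sectors proves part 2. $\square$

**Lemma S1.6.** *The posterior is proper if and only if $\mathcal C=\{0\}$ or $\gamma>0$. In the second case, $\Pi(\|\beta\|>R)\asymp T(R)$ for $R\ge1$.*

**Proof.** We have $N(r\beta)\ge N(\beta)/4$ for $1/2\le r\le1$. Integrating (S4) along the segment from $\beta/2$ to $\beta$ therefore gives
$$q(\beta)\le2^{c_0-N(\beta)/8}q(\beta/2).$$
So, for any $\varepsilon\in(0,1)$, we can choose $K_1$ such that $q(\beta)\le2^{-p}\varepsilon\,q(\beta/2)$ outside $D$. Then
$$\int_{\|\beta\|\le R}q\le\int_Dq+\varepsilon\int_{\|\beta\|\le R}q ,$$
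and $q$ is integrable if and only if it is integrable on $D$. If $\mathcal C=\{0\}$, then $D$ is bounded. Otherwise Lemma S1.5 applies.

For the tail, take $\varepsilon=2^{-\gamma-1}$ and let $W(R)=\int_{\|\beta\|>R}q$. Lemma S1.5 gives $W(R)\ge cT(R)$, and also $W(R)\le CT(R)+\varepsilon W(R/2)$ for $R\ge2$. Hence
$$\frac{W(R)}{T(R)}\le C+\frac12\,\frac{W(R/2)}{T(R/2)},$$
so $W/T$ is bounded. $\square$

## S2 Proof of Theorem 2.1

The statements about propriety and tails are Lemma S1.6. Assume from now on that the posterior is proper, and let $(g,v)$ be as in Lemma S1.1.

Taking $d=\beta$ in (S3) gives $(\beta^\top\nabla g)^2\le Cv(\rho+N^2)$. By (S4) and Lemma S1.4, every closed star-shaped set $S$ satisfies
$$\int_Sg^2q\le C\int_S\Big\{1+\frac{\rho}{(1+N)^2}\Big\}vq+C\int_{S\cap\{N\le K\}}g^2q, \tag{S7}$$
where $K=4(c_0+p)+1$. Taking $d=\nabla g$ in (S3) gives $\|\nabla g\|^2\le Cv$.

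Given a ball $B$, we subtract from $g$ its Lebesgue average over $B$. This affects neither (S3) nor (S7). Since $q\asymp1$ on $B$, the classical Poincaré inequality on a ball then yields
$$\int_Bg^2q\le C\int_Bvq. \tag{S8}$$

**Part 1.** If $\mathcal C=\{0\}$, then $N$ is positive on the unit sphere, so $N(\beta)\ge c\|\beta\|$ for $\|\beta\|\ge1$. Hence $\rho/(1+N)^2$ is bounded, and $\{N\le K\}$ lies in a ball $B$. Now (S7) with $S=\mathbb R^p$ and (S8) give ${\rm Var}_\Pi(g)\le C\int v\,d\Pi$. Lemma S1.1 shows that $t_{\rm rel}<\infty$, and Lemma S1.2 gives geometric ergodicity.

**Part 2, upper bound.** Choose $K_1$ so that $D\supset\{N\le K\}$, and let $B$ be the ball in Lemma S1.5. Combining (S7) for $S=\{\rho\le R\}$, Lemma S1.5 and (S8), we obtain
$$\int_{\rho\le R}g^2\,d\Pi\le CR\int v\,d\Pi,\qquad R\ge1 .$$
The shifted function satisfies $|g|\le2\sup|f|$, and $\Pi(\rho>R)\le CT(R)$. Moreover, (S1) implies $\int v\,d\Pi\le{\rm Var}_\Pi(f)-{\rm Var}_\Pi(Pf)$.

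Let $\sup|f|\le1$ and $V_t={\rm Var}_\Pi(P^tf)$. Applying these facts to $P^tf$ gives
$$V_{t+1}\le C_1R\,(V_t-V_{t+1})+C_2T(R),\qquad R\ge1,$$
with constants $C_1\ge1$ and $C_2$ that do not depend on $f$, $t$ or $R$. Equivalently,
$$V_{t+1}-C_2T(R)\le\Big(1+\frac1{C_1R}\Big)^{-1}\{V_t-C_2T(R)\}.$$

Put $\delta=2^{-\gamma-1}/C_1$. For $t\ge1/\delta$, iterate the last inequality from time $t$ to time $2t$ with $R=\delta t$. Since $\{1+1/(C_1\delta t)\}^t\ge2^{\gamma+1}$, we get $V_{2t}\le C_2T(\delta t)+2^{-\gamma-1}V_t$. Hence
$$\frac{V_{2t}}{T(2t)}\le C+\frac12\,\frac{V_t}{T(t)} .$$
As $V_t\le1$, the ratio $V_t/T(t)$ is bounded along powers of two. As $V_t$ is nonincreasing, it follows that $V_t\le CT(t)$ for all $t\ge1$, uniformly in $f$.

Let $h$ be as in Lemma S1.2. For $t\ge3$, write $t-1=t_1+t_2$ with $t_1,t_2\ge t/4$. For every Borel set $U$,
$$|P^t(\beta^{\rm o},U)-\Pi(U)|=|{\rm Cov}_\Pi(P^{t_1}h,\,P^{t_2}1_U)|\le C(\sup h)\sqrt{T(t_1)T(t_2)}\le\frac{CT(t)}{\Pi(\beta^{\rm o})} .$$
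For $t\le2$, the bound follows from $\Delta_t\le1\le M/\Pi(\beta^{\rm o})$.

**Part 2, lower bound.** For $R\ge1$, let $f_R(\beta)=\min\{1,(\|\beta\|/R-1)^+\}$. By Lemmas S1.3 and S1.6,
$$\int f_R^2\,d\Pi\ge c_1T(R),\qquad\mathcal E(f_R)\le CT(R)/R \tag{S9}$$
for some $c_1>0$. Let $(\beta_0,\beta_1,\dots)$ be the stationary chain. The spectrum of $P$ lies in $[0,1]$, so
$$E\{f_R(\beta_{t-1})-f_R(\beta_0)\}^2=2\langle f_R,f_R-P^{t-1}f_R\rangle_\Pi\le2t\,\mathcal E(f_R).$$
Therefore,
$$\begin{aligned}P^t(f_R^2)(\beta^{\rm o})&=E[h(\beta_0)f_R(\beta_{t-1})^2]\\&\le2E[h(\beta_0)f_R(\beta_0)^2]+4t(\sup h)\,\mathcal E(f_R)\\&\le2P(\beta^{\rm o},\{\|\beta\|>R\})+4t(\sup h)\,\mathcal E(f_R).\end{aligned}$$
By Lemma S1.3, the probability on the right is at most $C(\beta^{\rm o})R^{-\gamma-1}\le C(\beta^{\rm o})T(R)/R$. So the whole right side is at most $C'(\beta^{\rm o})\,tT(R)/R$.

Take $R=Lt$ with $L=\max\{1,2C'(\beta^{\rm o})/c_1\}$. Since $0\le f_R^2\le1$,
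$$\Delta_t(\beta^{\rm o})\ge\int f_R^2\,d\Pi-P^t(f_R^2)(\beta^{\rm o})\ge\frac{c_1}2T(Lt)\ge\frac{c_1}2L^{-\gamma}T(t).$$
This completes the proof. $\square$

## S3 Proof of Theorem 2.2

**Part 1.** The bound (2.2) is Lemma S1.2. If $X=0$, then $t_{\rm rel}=1$, so we may assume that $\kappa_n>0$. Put
$$a=\max\{1,(\kappa_y/5)^{1/2}\},\qquad r(\xi)=\frac{\lambda(\xi)}{\lambda(\xi/a)},\qquad\tilde q=q\prod_ir(\xi_i)^{-y_i}.$$
The function $r$ is nondecreasing with limits $1/a$ and $a$, so $1/a\le r\le a$. Also,
$$\frac{d^2}{d\xi^2}\log\lambda(\xi/a)=\frac{-\xi}{(\xi^2+4a^2)^{3/2}}\le\frac1{6\sqrt3\,a^2}\le\frac1{10a^2}.$$
Since $\kappa_y/(10a^2)\le1/2$, it follows that
$$-\nabla^2\log\tilde q\succeq H:=\frac12\Psi+\sum_i\frac{2n_i}{s_i^3}\,x_ix_i^\top .$$
Using $q\le a^Y\tilde q$ and applying (1.2) to $\tilde q$, we obtain
$${\rm Var}_\Pi(g)\le a^{2Y}\int\nabla g^\top H^{-1}\nabla g\ \prod_i\{a\,r(\xi_i)\}^{-y_i}\,d\Pi. \tag{S10}$$

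Next we compare $J$ with $H$. For $L=2\kappa_n^{1/3}$, the inequality of arithmetic and geometric means gives
$$\frac{\xi^2}{2s^3}\le\frac1{2s}\le\frac{L^2}{6s^3}+\frac1{3L}.$$
Hence
$$\sum_i\frac{n_i\xi_i^2}{2s_i^3}\,x_ix_i^\top\preceq\frac{L^2}{12}\sum_i\frac{2n_i}{s_i^3}\,x_ix_i^\top+\frac{2\kappa_n}{3L}\cdot\frac\Psi2=\frac13\kappa_n^{2/3}H .$$
Let $\varphi^*=\max_{i:\,y_i\ge1}\varphi(\xi_i)$, with $\varphi^*=0$ if $Y=0$. The remaining part of $J$ is at most $\kappa_y\varphi^*\Psi\preceq2\kappa_y\varphi^*H$. Taking $d=H^{-1}\nabla g$ in (S1) now yields
$$\nabla g^\top H^{-1}\nabla g\le\Big(\frac13\kappa_n^{2/3}+2\kappa_y\varphi^*\Big)v .$$

We have $r\ge1$ on $[0,\infty)$ and $r\ge\lambda$ on $(-\infty,0]$. So (S2) implies $\varphi\le3r/4$ everywhere. Every factor of the product in (S10) is at most one, and keeping only the factor at which $\varphi^*$ is attained gives
$$\varphi^*\prod_i\{a\,r(\xi_i)\}^{-y_i}\le\frac3{4a}.$$
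Thus
$${\rm Var}_\Pi(g)\le a^{2Y}\Big(\frac13\kappa_n^{2/3}+\frac{3\kappa_y}{2a}\Big)\int v\,d\Pi .$$
Since $\kappa_y/a\le\sqrt{5\kappa_y}$ and $3\sqrt5/2<4$, Lemma S1.1 proves part 1.

**Part 2.** The upper bound follows from part 1. In the proof of the lower bound, constants depend only on $Y$. For large $\kappa$, put
$$\sigma=\sqrt{\kappa/(Y+3)},\qquad\alpha=2\sqrt{1+Y\log\sigma},\qquad R=(\sigma\alpha)^{2/3}.$$
Take $n=p=2$, $\Psi=I_2$ and
$$(x_1,n_1,y_1)=\big((\sigma,0)^\top,\,1/\sigma,\,Y\big),\qquad(x_2,n_2,y_2)=\big((1,1/\sigma)^\top,\,\sigma^2,\,0\big),$$
$$\mu=(-\alpha,-\sigma R)^\top+\sigma^2\lambda'(-R)\,x_2 .$$
Then $\kappa_y=Y\sigma^2\le\kappa$ and $\kappa_n\le3\sigma^2\le\kappa$. The first observation makes the posterior bimodal when $Y\ge1$, and the second shortens the steps of the chain.

Write $\beta=(\eta,\zeta-\sigma R)^\top$, so that $\xi_2=-R+\eta+\zeta/\sigma$. The choice of $\mu$ cancels the linear part of $n_2\lambda(\xi_2)$ at $-R$. Thus the posterior density is proportional to
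$$q_*(\eta,\zeta)=\exp\Big\{-\frac{(\eta+\alpha)^2+\zeta^2}2-\frac{\lambda(\sigma\eta)}\sigma-\Omega\Big\}\lambda(\sigma\eta)^Y,$$
where
$$\Omega=\sigma^2\{\lambda(\xi_2)-\lambda(-R)-\lambda'(-R)(\xi_2+R)\}.$$
By convexity, $\Omega\ge0$. If $|\eta|\le\alpha+1$ and $|\zeta|\le1$, then $|\xi_2+R|\le2\alpha\le R/2$. Since $\lambda''\le16/R^3$ on that range, $\Omega\le32$ there.

Let $I_0=[-2/\alpha,-1/\alpha]$. Let $Z_-$, $Z_0$ and $Z_+$ be the integrals of $q_*$ over the regions where $\eta$ lies to the left of $I_0$, in $I_0$ and to the right of $I_0$. Note that $e^{-\alpha^2/2}=e^{-2}\sigma^{-2Y}$.

To bound $Z_-$ and $Z_+$ from below, restrict to $|\zeta|\le1$ and to $\eta\in[-\alpha-1,-\alpha]$ or $\eta\in[1/\alpha,2/\alpha]$. On these intervals $\lambda(\sigma\eta)$ is at least $c/(\sigma\alpha)$ and $\sigma/\alpha$, respectively, and $\lambda(\sigma\eta)/\sigma\le2$. On $I_0$ we have $\lambda(\sigma\eta)\le\alpha/\sigma$. Hence
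$$\min(Z_-,Z_+)\ge c\,\alpha^{-Y-1}\sigma^{-Y},\qquad Z_0\le\int_{\eta\in I_0}(1+|\zeta|)\,q_*\le C\alpha^{Y-1}\sigma^{-3Y}. \tag{S11}$$

Let $f$ be the continuous function of $\eta$ that equals $0$ to the left of $I_0$, equals $1$ to the right of $I_0$, and is linear on $I_0$. Since $Q\succeq I_2+w_2x_2x_2^\top$,
$$(Q^{-1})_{11}\le\frac{1+w_2/\sigma^2}{1+w_2+w_2/\sigma^2}\le\frac1{w_2}+\frac1{\sigma^2}.$$
Also $E[1/w_2\mid\beta]=2s_2/\sigma^2+4/\sigma^4$. Therefore $E[(Q^{-1})_{11}\mid\beta]\le CR(1+|\zeta|)/\sigma^2$ when $\eta\in I_0$.

Put $Z=Z_-+Z_0+Z_+$. The first inequality of Lemma S1.3 and (S11) give
$$\mathcal E(f)\le C\alpha^2\,\frac R{\sigma^2}\,\frac{\alpha^{Y-1}\sigma^{-3Y}}Z,\qquad{\rm Var}_\Pi(f)\ge\frac{Z_-Z_+}{Z^2}.$$
For large $\sigma$, (S11) shows that $Z_0\le C\min(Z_-,Z_+)$. So $Z_-Z_+/Z\ge c\min(Z_-,Z_+)$, and
$$t_{\rm rel}\ge\frac{{\rm Var}_\Pi(f)}{\mathcal E(f)}\ge c\,\frac{\sigma^{2Y+4/3}}{\alpha^{2Y+8/3}}\ge c\,\frac{\kappa^{Y+2/3}}{(\log\kappa)^{Y+2}} .$$
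This completes the proof. $\square$

## S4 Proof of Theorem 2.3

We use the subscript $\tau$ for the prior precision $\Psi_0/\tau^2$ and the subscript $\infty$ for the flat prior. Propriety under the flat prior implies that $X$ has rank $p$.

We have $q_\tau\le q_\infty$. For each fixed $L$, we also have $q_\tau\ge c(L)q_\infty$ on $\{\|\beta\|\le L\tau\}$. In particular, $\int q_\tau\asymp1$. The constants in (S3), (S4), (S7), (S8) and Lemma S1.3 can all be chosen independently of $\tau\ge1$.

Suppose that $\mathcal C=\{0\}$. Then $N_\tau\ge N_\infty\ge c\|\beta\|$ for $\|\beta\|\ge1$, so the proof of part 1 of Theorem 2.1 is uniform in $\tau$. Hence $1\le t_{\rm rel}\le C$.

Suppose that $\mathcal C\ne\{0\}$. Since $\rho\le C\|\beta\|\le C\tau N_\tau^{1/2}$, inequality (S7) with $S=\mathbb R^p$ gives
$$\int g^2q_\tau\le C\tau\int vq_\tau+C\int_{N_\tau\le K}g^2q_\tau .$$
Let $D$ be a polyhedron for the flat prior that contains $\{N_\infty\le K\}$. Then $\{N_\tau\le K\}\subset D\cap\{\rho\le C\tau\}$. On the larger set $\|\beta\|\le C\tau$, and so $q_\tau\asymp q_\infty$. Applying Lemma S1.5 to $q_\infty$ with $R=C\tau$, and then (S8), we get $\int g^2q_\tau\le C\tau\int vq_\tau$. Lemma S1.1 now gives $t_{\rm rel}\le C\tau$.

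For the reverse inequality, use the function $f_R$ of Section S2 with $R=\tau$. As in (S9), $\mathcal E_\tau(f_\tau)\le CT(\tau)/\tau$. By Lemma S1.6, we can fix $L$ so large that $\Pi_\infty(2\tau\le\|\beta\|\le L\tau)\ge cT(\tau)$ for all $\tau\ge1$. Then
$${\rm Var}_{\Pi_\tau}(f_\tau)\ge\Pi_\tau(\|\beta\|\le\tau)\,\Pi_\tau(2\tau\le\|\beta\|\le L\tau)\ge cT(\tau),$$
and hence $t_{\rm rel}\ge c\tau$. $\square$

## S5 Proof of Theorem 3.1

By (1.1), the density of the latent variables given $\beta$ is proportional to
$$\exp\sum_{i,k}\{(u_{ik}-u_{i0})\xi_{ik}-w_{ik}\xi_{ik}^2/2\}.$$
The natural parameter is interior for the same reason as before. So the argument of Lemma S1.1 applies with $S_{ik}=u_{ik}-u_{i0}-w_{ik}\xi_{ik}$, and with $J$ replaced by the conditional covariance matrix of $\sum_{i,k}S_{ik}x_{ik}$.

The variables $G_{ik}=2u_{ik}/\lambda_{ik}$ and $G_{i0}=2(1+\Lambda_i)u_{i0}$ have gamma laws that do not depend on $\beta$. We have
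$$E[S_{ik}\mid u,\beta]=\frac{G_{ik}}{s_{ik}}-\frac{\lambda_{ik}G_{i0}}{(1+\Lambda_i)s_{ik}},\qquad{\rm Var}(S_{ik}\mid u,\beta)\le\frac{b_{ik}}{s_{ik}}\le\frac{G_{ik}}2+\frac{G_{i0}}4 .$$
Thus $J$ is bounded uniformly in $\beta$, and $\|\nabla g\|^2\le Cv$.

The derivative of the log-likelihood with respect to $\xi_{ik}$ is $\{y_{ik}-m_i\lambda_{ik}/(1+\Lambda_i)\}/s_{ik}$, which is at most $m_i/s_{ik}$ in absolute value. So the unnormalized posterior $q$ satisfies $-\beta^\top\nabla\log q\ge N/2-C$ with $N=\beta^\top\Psi\beta$. Since $\Psi\succ0$, we have $(\beta^\top\nabla g)^2\le C(1+N)v$, and the sublevel sets of $N$ are bounded. Lemma S1.4 and the Poincaré inequality on a ball give ${\rm Var}_\Pi(g)\le C\int v\,d\Pi$. Hence $t_{\rm rel}<\infty$.

Finally, given $(u,\beta)$, the $w_{ik}$ are independent with means $b_{ik}/s_{ik}\le G_{ik}/2+G_{i0}/4$. So $E[\det Q\mid\beta]$ is at most the expectation of a fixed polynomial in these gamma variables, and the transition density is bounded. The argument of Lemma S1.2 then gives (2.2) with a different finite constant $M$, which proves geometric ergodicity. $\square$
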